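# Whole Robustness and Valid Bayesian Inference for Finite Population Means and Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian model is wholly robust if it eventually ignores observations that move to infinity. Super heavy tails give this property for regression parameters, but they do not give valid inference about the mean or ratio of a skewed population. We construct a model that does both, by tilting a Dirichlet process. It rejects any number of outliers, in any coordinates, with an explicit bound of polynomial order. Under simple random sampling and only a second moment condition, its estimates are asymptotically equivalent to the classical ones and its credible intervals have the correct coverage. With a suitable prior scale, the Bayes estimator also has the optimal worst-case accuracy, including the constant and the finite population correction. Finally, we prove that some prior scale is necessary: in every scale-free wholly robust model, parametric or not, the predictive distribution has no moments.

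## 1 Introduction

Outliers in surveys are of two kinds (Chambers, 1986). Some are unique or erroneous, and say nothing about the units that were not sampled. Others are ordinary members of a skewed population, and discarding them biases the estimate of its total. A satisfactory Bayesian model should ignore the first kind and still learn the correct total in the presence of the second.

The theory of conflict resolution (O'Hagan and Pericchi, 2012) addresses the first requirement. Desgagné (2015) obtained whole robustness for location and scale from log-regularly varying tails. Desgagné and Gagnon (2019) extended this to regression through the origin, and proposed the slope as a robust estimate of a finite population ratio. Multiple regression was treated by Gagnon, Desgagné and Bédard (2020) and by Hamura, Irie and Sugasawa (2022, 2024).

These results concern the parameters of an error model. If the residuals are skewed, the slope describing the bulk of the data is in general not the population ratio. Log-regularly varying errors also leave the predicted total without an expectation. Moreover, heavy-tailed errors do not protect against extreme covariates (Peña, Zamar and Yan, 2009).

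The second requirement is met by the Dirichlet process (Ferguson, 1973) and the related Pólya posterior (Binder, 1982; Lo, 1988; Ghosh and Meeden, 1997). Their credible intervals agree asymptotically with design-based intervals, but one outlier moves them arbitrarily far. Resistant point estimators for surveys were developed by Chambers (1986), Gwet and Rivest (1992), Ghosh (2008) and Beaumont, Haziza and Ruiz-Gazen (2013). For parametric targets, Wu and Hooker (2013) and Minsker and Yao (2022) combine robustness with efficiency through Hellinger and median-of-means constructions. To our knowledge, no Bayesian model has been shown to meet both requirements for a population mean or ratio.

We provide such a model in Section 2.1. Its robustness comes from a light-tailed prior on the second moment of the population, under which a huge value must be rare. Section 2.3 proves whole robustness, with no restriction on the number, directions or relative sizes of the outliers. Section 2.4 shows that no scale-free model can achieve this for a mean. Section 3 proves that the inference is valid and efficient under the sampling design, and optimal in the worst case.

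The distribution that we use as a prior is not new. It is the equilibrium law of gene frequencies under selection (Ethier and Kurtz, 1994), and an outlier behaves like a deleterious allele. Pólya posteriors constrained by auxiliary information were studied by Lazar, Meeden and Nelson (2008). Our contribution is the theory of robustness and sampling accuracy.

## 2 Resolution of Conflicts Without Heavy Tails

### 2.1 Model

We write $F\varphi=\int\varphi\,dF$ and $\mu(F)=\int z\,F(dz)$. The law of the Dirichlet process with finite base measure $\nu$ is denoted by $\mathcal D_\nu$.

**(i)** Each unit has a record $z\in\mathbb R^d$. Given a distribution $F$, the records are independent with law $F$. For a ratio, $z=(x,y)$ with $x>0$.

**(ii)** We fix a probability measure $\alpha$ with a finite second moment, spread over the possible records. We also fix $c>0$ and set $\rho(z)=c|z|^2$. An affine change of variables allows any other centre and positive definite quadratic form.

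**(iii)** The prior is
$$\Pi(dF)\propto e^{-F\rho}\,\mathcal D_\alpha(dF).$$

We observe $n=k+\ell$ records: nonoutliers $z_1,\dots,z_k$, where $k\ge0$, and outliers $o_1,\dots,o_\ell$. This division is arbitrary and is not given to the model. Let
$$\gamma=\alpha+\sum_{i=1}^k\delta_{z_i},\qquad \gamma_n=\gamma+\sum_{j=1}^\ell\delta_{o_j}.$$
By conjugacy of the Dirichlet process, the posteriors without and with the outliers are
$$\Pi_k(dF)\propto e^{-F\rho}\mathcal D_\gamma(dF),\qquad \Pi_n(dF)\propto e^{-F\rho}\mathcal D_{\gamma_n}(dF).$$
These versions depend continuously on the records. The corresponding expectations of $\mu(F)$ are denoted by $\hat\mu_k$ and $\hat\mu_n$. The average of $r$ unsampled records is $\bar Z_r$, and $\bar Z_\infty=\mu(F)$.

The nonoutliers enter our bounds through
$$m=k+1,\qquad s_k^2=\frac1m\int|z|^2\,\gamma(dz),\qquad b=cs_k^2 .$$
The outliers enter through
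$$\lambda_j=m+\rho(o_j),\qquad \varepsilon=\sum_{j=1}^\ell\frac1{\lambda_j},\qquad \eta=\sum_{j=1}^\ell\frac{|o_j|}{\lambda_j},\qquad \Delta=(1+b)\varepsilon+2m\varepsilon^2 .$$

### 2.2 Tilted Dirichlet Distributions

Under the Dirichlet process, each observed record has predictive weight $1/(n+1)$. The tilt changes this weight to approximately $1/(n+\rho(z))$.

**Proposition 1.** *The predictive law of one unsampled record under $\Pi_n$ is $p(\rho(z))\,\gamma_n(dz)$, where $p$ is a decreasing function, depending on the sample, such that*
$$\frac1{n+1+t}\le p(t)\le\frac1{k-b+t}.$$
*The lower bound holds for all $t\ge0$, and the upper bound holds whenever its denominator is positive.*

In particular, the predictive tails are lighter than those of $\alpha$, which may be normal. All proofs are in Section 5.

### 2.3 Resolution of Conflicts

**Theorem 1.** *In the model of Section 2.1, the following hold for every sample.*

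**(a)** *The posterior $\Pi_n$ is the law of*
$$F=(1-W)G+\sum_{j=1}^\ell W_j\delta_{o_j},\qquad W=\sum_{j=1}^\ell W_j, \tag{1}$$
*where the law of $(G,W_1,\dots,W_\ell)$ is within total variation distance $\Delta$ of*
$$Q=\Pi_k\otimes\mathrm{Exp}(\lambda_1)\otimes\dots\otimes\mathrm{Exp}(\lambda_\ell).$$
*Here $\lambda_j$ is the rate of the exponential distribution.*

**(b)** *The joint predictive laws of $r$ unsampled records under $\Pi_n$ and $\Pi_k$ are within total variation distance $\Delta+r\varepsilon$.*

**(c)** *For each $1\le r\le\infty$, the laws of $\bar Z_r$ under $\Pi_n$ and $\Pi_k$ have a coupling $(\bar Z_r,\bar Z_r')$ such that*
$$\mathbb P(|\bar Z_r-\bar Z'_r|>t)\le\Delta+(\eta+s_k\varepsilon)/t,\qquad t>0.$$

**(d)** *If $\Delta\le1/4$, then $|\hat\mu_n-\hat\mu_k|\le2\eta+3s_k\sqrt\Delta$.*

Fix the nonoutliers and $\ell$, and let $\omega=\min_j|o_j|\to\infty$. Then $\varepsilon$ and $\Delta$ are $O(\omega^{-2})$, and $\eta=O(\omega^{-1})$. The prediction of the entire unsampled population therefore converges to the prediction based on the nonoutliers. So do the posterior law and expectation of $\mu(F)$. This is whole robustness. The outliers may coincide, diverge at unrelated speeds, or be extreme in $x$. They may also form a majority, which is possible because the prior has a centre.

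By result (c), whole robustness extends to any function of $\mu(F)$ that is almost surely continuous under $\Pi_k$. Ratios are one example. Letting $z$ consist of products of the measured variables gives covariance matrices, multiple regression coefficients and contrasts between group means.

Result (a) also describes the conflict before it is resolved. When $\Delta$ is small, an outlier $o$ contributes about $o/(m+c|o|^2)$ to the mean. This increases until $|o|=\sqrt{m/c}$ and then decreases to zero. One trace remains: by Proposition 1, a remote outlier adds $1/c$ to the predictive expectation of $|z|^2$. Uncertainty should therefore be reported through quantiles.

The exponential form of the tilt is forced.

**Proposition 2.** *Suppose that $\alpha$ has support $\mathbb R^d$. Consider the prior proportional to $g(\int|z|^2dF)\,\mathcal D_\alpha(dF)$, where $g$ is positive, continuous and nonincreasing on $[0,\infty)$. Suppose that, for some $z_1,\dots,z_k$, the posterior of $F$ given these records and $o$ converges weakly, as $|o|\to\infty$, to the posterior without $o$. Then $g(t)=g(0)e^{-ct}$ for some $c>0$.*

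### 2.4 Scale-Free Models

The constant $c$ ties our prior to a unit of measurement. We now show that such a dependence is unavoidable.

Let $y$ be the last coordinate of a record, and let $S_t$ multiply it by $t>0$. Consider any $\sigma$-finite prior $\Theta$ on $F$. Call it *scale-free* if, for each $t$, its image under $F\mapsto F\circ S_t^{-1}$ is a positive multiple of $\Theta$. Regression models with a fixed covariate distribution and prior $1/\sigma$ or $1$ are examples.

Let $\mathbb P=\int F^{\infty}\,\Theta(dF)$ and fix $k\ge1$. To avoid assuming densities, we describe the nonoutliers by an open set $B\subset(\mathbb R^d)^k$ that contains them, as when data are rounded. Call $B$ *admissible* if $0<\mathbb P(B)<\infty$. Let $O_\omega$ be the event that one further record has $|y|>\omega$.

**Theorem 2.** *Assume that*

**(i)** *$\Theta$ is scale-free;*

**(ii)** *predictions are wholly robust to one outlier: for all admissible $B$ and $B'$, applied to disjoint groups of $k$ units, $\mathbb P(O_\omega\mid B)>0$ and $\mathbb P(B'\mid B,O_\omega)\to\mathbb P(B'\mid B)$ as $\omega\to\infty$.*

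*Then, for every admissible $B$ and every $a>0$:*

**(a)** *$\mathbb P(O_\omega\mid B)$ is slowly varying in $\omega$, and the predictive expectation of $|y|^a$ is infinite;*

**(b)** *$\mathbb P\big(\int|y|\,dF\le\omega^{1-a}\mid B,O_\omega\big)\to0$.*

Consider a positive variable such as income. By result (b), a scale-free model that rejects an outlier in its predictions cannot also reject it in its inference about the mean, unless it already holds that mean to be infinite. Our model satisfies (ii): apply Theorem 1(b) with no nonoutliers, and then condition on $B$. It escapes the conclusion by giving up (i).

## 3 Finite Population Means and Ratios

We now treat the population as fixed and make no assumption that the model is true. There are $N$ regular units with records $u_1,\dots,u_N$ and mean $\bar u$. The records $z_1,\dots,z_k$ are a simple random sample from them, drawn without replacement, with mean $\bar z$. The data also contain the $\ell$ outliers, which have no counterparts outside the sample.

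Set $f=k/N$ and $r=N-k$. Let $T=r\bar Z_r$ be the total of the unsampled records, as a random variable under the posterior, and let $T^*$ be its true value. The population total is the known sample total plus $T$. A rejected outlier thus counts for itself and for no other unit.

### 3.1 Large Samples

**Theorem 3.** *Fix $\alpha$ and $c$. Consider a sequence of populations and nonrandom sets of outliers, with $k\to\infty$ and $r\to\infty$. Assume that*

**(i)** *$|u|^2$ is uniformly integrable under the empirical laws of the regular units, and their covariance matrices converge to a positive definite $\Sigma$;*

**(ii)** *$\sqrt k\,(\varepsilon+\eta)\to0$.*

*Then:*

**(a)** *the posterior law of $(T-r\bar z)/\sqrt{rN/k}$ converges weakly to $\mathcal N(0,\Sigma)$ in probability, and the sampling law of $(T^*-r\bar z)/\sqrt{rN/k}$ has the same limit;*

**(b)** *$\sqrt k\,(\hat\mu_n-\bar z)\to0$ in probability;*

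**(c)** *equal-tailed credible intervals for any coordinate of the population total have asymptotically their nominal coverage. If $z=(x,y)$, with $x>0$ for all units and $\alpha$-almost surely, the same holds for the population ratio.*

Condition (i) holds almost surely for a population generated from any law with a finite, nonsingular covariance matrix. No symmetry, linearity or variance function is assumed. To first order, the inference is the classical one that would be made if the outliers had been identified and set aside, and the choice of $c$ has no effect.

Condition (ii) permits any number of outliers with $\sum_j|o_j|^{-1}=o(k^{-1/2})$. For a single outlier, it excludes only sizes of order $\sqrt k$. The next result covers all sizes.

### 3.2 Finite Samples

**Theorem 4.** *Assume that $N^{-1}\sum_i|u_i|^2\le s^2$ and $\int|z|^2d\alpha\le s^2$, and take $c=\tau/s^2$.*

**(a)** *Let $1\le\tau\le k/36$. With probability at least $1-3e^{-\tau}$, simultaneously for all sets of at most $\tau$ outliers,*
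$$|\hat\mu_n-\bar u|\le15\,s\sqrt{\tau/k}.$$

**(b)** *Let $d=1$, $\ell=0$, $f<1/2$, $1\le L\le k/16$ and $\tau=(1-2f)L/\{3(1-f)\}$. With probability at least $1-10e^{-L}$, the posterior expectation of the population mean satisfies*
$$\big|f\bar z+(1-f)\hat\mu_k-\bar u\big|\le s\sqrt{\frac{2(1-f)L}{k}}+\frac{43\,sL}{k}.$$

**(c)** *The leading term in (b) is optimal. Let $f<1/2$, $L\to\infty$, $L/k\to0$ and $0<\vartheta<1$. For any sequence of estimators, there is eventually a population with $N^{-1}\sum_iu_i^2\le s^2$ on which the error exceeds $\vartheta s\sqrt{2(1-f)L/k}$ with probability greater than $10e^{-L}$.*

The order in (a) is the optimal one under contamination and a second moment bound (Lugosi and Mendelson, 2021). It transfers to the ratio $R=\bar u_y/\bar u_x$: an error of at most $e\le\bar u_x/2$ in the mean gives an error of at most $2e\sqrt{1+R^2}/\bar u_x$ in the ratio.

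For independent sampling, the constant $\sqrt2$ was obtained by Catoni (2012), whose exponential moment method we adapt. Lee and Valiant (2022) obtained it without knowledge of the variance. Their estimator removes a total weight of $L/3$, which is the limit of our $\tau$ as $f\to0$. Our bound does require $s$. In return, it is attained by an exact Bayes estimator that is wholly robust to any number of outliers.

## 4 Conclusion

Whole robustness and valid inference about finite population means and ratios can be obtained from one proper prior, with the ordinary Bayesian update. There is no first-order loss of efficiency and, with a suitable prior scale, no loss in the worst-case constant. Scale invariance is lost, and Theorem 2 shows that this is necessary. Our sampling results concern simple random sampling; unequal probability designs remain to be studied.

## 5 Supplementary Material: Proofs

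We use the aggregation property of the Dirichlet process. Let $|\nu|$ denote the total mass of $\nu$. If $G\sim\mathcal D_\nu$ is independent of $(W_1,\dots,W_\ell,1-W)\sim\mathrm{Dir}(1,\dots,1,|\nu|)$, then the measure (1) has law $\mathcal D_{\nu+\sum_j\delta_{o_j}}$.

Define $M_\nu(x)=\int e^{-xG\rho}\,\mathcal D_\nu(dG)$. The function $\log M_\gamma$ is convex, with right derivative $-b$ at zero. Consequently,
$$M_\gamma(x)\ge e^{-b}\quad\text{and}\quad -M_\gamma'(x)/M_\gamma(x)\le b,\qquad 0\le x\le1. \tag{2}$$
The last ratio is the mean of $G\rho$ under the law proportional to $e^{-xG\rho}\mathcal D_\gamma(dG)$.

### 5.1 Proof of Proposition 1

Let $\phi_\nu(x)=x^{|\nu|-1}M_\nu(x)/\Gamma(|\nu|)$. The aggregation property gives
$$\phi_{\nu+\delta_z}(x)=\int_0^xe^{-\rho(z)w}\phi_\nu(x-w)\,dw. \tag{3}$$
By conjugacy, the predictive density with respect to $\gamma_n$ is
$$\frac{M_{\gamma_n+\delta_z}(1)}{(n+1)M_{\gamma_n}(1)}=p(\rho(z)),\qquad\text{where}\quad p(t)=\int_0^1e^{-tw}\,\frac{\phi_{\gamma_n}(1-w)}{\phi_{\gamma_n}(1)}\,dw .$$
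Since $M_{\gamma_n}$ is nonincreasing and $e^{-w}\ge1-w$, the integrand is at least $(1-w)^{n+t}$. This proves the lower bound.

By (2), $(\log\phi_\gamma)'\ge k-b$ on $(0,1]$. Hence $e^{-(k-b)x}\phi_\gamma(x)$ is nondecreasing there. The convolution (3) preserves this property, so $\phi_{\gamma_n}$ has it too. The integrand is therefore at most $e^{-(k-b+t)w}$, which proves the upper bound. ∎

### 5.2 Proof of Theorem 1

*Proof of Result (a).* Let $P$ be the law of $(G,W_1,\dots,W_\ell)$ whose density, with respect to $\mathcal D_\gamma$ times Lebesgue measure on $(0,\infty)^\ell$, is proportional to
$$\mathbf 1_{\{W<1\}}(1-W)^{m-1}\exp\Big\{-\sum_jW_j\rho(o_j)-(1-W)G\rho\Big\}. \tag{4}$$
By the aggregation property, (1) has law $\Pi_n$ under $P$. We have $dP/dQ=h/E_Qh$, where
$$h=\mathbf 1_{\{W<1\}}(1-W)^{m-1}e^{mW}e^{W\,G\rho}.$$
We may assume that $\Delta<1$. For $0\le w\le1$, Jensen's inequality and (2) give
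$$E_Qe^{wG\rho}\le\big(E_Qe^{G\rho}\big)^w=M_\gamma(1)^{-w}\le e^{wb}.$$
Since $(1-W)^{m-1}e^{mW}\le e^W$ on $\{W<1\}$, it follows that
$$E_Q[h\mid W_1,\dots,W_\ell]\le e^{(1+b)W}. \tag{5}$$
Therefore
$$E_Qh\le E_Qe^{(1+b)W}=\prod_j\Big(1-\frac{1+b}{\lambda_j}\Big)^{-1}\le\frac1{1-(1+b)\varepsilon}. \tag{6}$$
On $\{W<1\}$ we also have $(1-W)e^W\ge1-W^2$. As $m\ge1$, this gives
$$h\ge(1-W^2)_+^m\ge(1-mW^2)_+ . \tag{7}$$
Finally, $E_QW^2=\varepsilon^2+\sum_j\lambda_j^{-2}\le2\varepsilon^2$. By (6) and (7), the total variation distance is
$$E_Q(1-dP/dQ)_+\le(1+b)\varepsilon+mE_QW^2\le\Delta .$$

*Proof of Results (b) and (c).* Under $Q$, define $F$ by (1) if $W<1$, and set $F=G$ otherwise. Draw $r$ records from $G$; they have the predictive law under $\Pi_k$. If $W<1$, replace each record, independently, by $o_j$ with probability $W_j$, $j=1,\dots,\ell$. The resulting records are a sample from $F$. By (a), their law is within distance $\Delta$ of the predictive law under $\Pi_n$.

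The probability that a replacement occurs is at most $r\varepsilon$, which proves (b). By (2), $E_Q\int|z|\,dG\le s_k$. The expected norm of the change in the average is thus at most $\eta+s_k\varepsilon$. The same bound holds for $E_Q|\mu(F)-\mu(G)|$. Markov's inequality and a maximal coupling of $P$ and $Q$ give (c).

*Proof of Result (d).* From (5) to (7),
$$E_PW_j\le\frac{E_Q[W_je^{(1+b)W}]}{1-2m\varepsilon^2}
=\frac{E_Qe^{(1+b)W}}{(\lambda_j-1-b)(1-2m\varepsilon^2)}
\le\frac1{\lambda_j(1-\Delta)^2}\le\frac2{\lambda_j}.$$
Under $P$, the law of $G$ given the weights is proportional to $e^{-(1-W)G\rho}\mathcal D_\gamma(dG)$. By (2), the conditional expectation of $|\mu(G)|^2$ is at most $s_k^2$. Hence
$$E_P|\mu(F)-\mu(G)|\le2\eta+2s_k\varepsilon. \tag{8}$$
The same second moment bound holds under $Q$. A maximal coupling and the Cauchy–Schwarz inequality give $|E_P\mu(G)-E_Q\mu(G)|\le2s_k\sqrt\Delta$. We conclude using $2\varepsilon\le2\Delta\le\sqrt\Delta$. ∎

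### 5.3 Proof of Proposition 2

Use (1) with one outlier, and write $\omega=|o|^2$ and $V=\int|z|^2dG$. The posterior density of $G$ with respect to $\mathcal D_\gamma$ is proportional to
$$I_\omega(V)=\int_0^1(1-w)^kg\big((1-w)V+w\omega\big)\,dw.$$
For $V<\omega$, this equals $(\omega-V)^{-k-1}\int_V^\omega(\omega-t)^kg(t)\,dt$.

The ratio $I_\omega(V)/I_\omega(0)$ is at most 1. It converges to $J(V)=\int_V^\infty g/\int_0^\infty g$ if $g$ is integrable, and to $J(V)=1$ otherwise. By bounded convergence, the law of $G$ converges to the law proportional to $J(V)\mathcal D_\gamma$.

Weak convergence of the posterior of $F$ makes its mean measures tight, which forces $EW\to0$. Thus $F$ and $G$ have the same limit, and $J(V)$ is almost surely proportional to $g(V)$.

The support of $V$ is $[0,\infty)$. Indeed, by stick-breaking, with positive probability $G$ puts nearly all its mass on one atom near any prescribed point, while its normalised remainder has a bounded second moment. By continuity, $J$ is proportional to $g$ everywhere.

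If $g$ is not integrable, it is therefore constant. Then $W\sim\mathrm{Beta}(1,m)$, which contradicts $EW\to0$. Hence $\int_t^\infty g$ is finite and proportional to $g(t)$, and $g$ is a decreasing exponential. ∎

### 5.4 Proof of Theorem 2

Let $H(\omega)=\mathbb P(O_\omega\mid B)$. Since $B$ is open, $\mathbb P(B\cap S_tB)>0$ for some $t>1$. The set $B'=S_tB$ is admissible by (i). For disjoint groups of units,
$$\mathbb P(B,B')\ge\int F^k(B\cap B')^2\,\Theta(dF)>0.$$
Bayes' formula and (ii) give
$$\frac{\mathbb P(O_\omega\mid B,B')}{\mathbb P(O_\omega\mid B)}=\frac{\mathbb P(B'\mid B,O_\omega)}{\mathbb P(B'\mid B)}\to1.$$
The same holds with $B$ and $B'$ interchanged. By (i), $\mathbb P(O_\omega\mid B')=H(\omega/t)$. Thus $H(\omega/t)/H(\omega)\to1$.

Since $H$ is monotone, it is slowly varying, and $\omega^aH(\omega)\to\infty$ for every $a>0$. This proves (a).

If $\int|y|\,dF\le\omega^{1-a}$, then $F(|y|>\omega)\le\omega^{-a}$. The probability in (b) is therefore at most $\omega^{-a}/H(\omega)$, which tends to zero. ∎

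### 5.5 Proof of Theorem 3

Write $\nu\Rightarrow P_0$ for weak convergence together with convergence of $\int|z|^2d\nu$. This convergence is metrisable, and it suffices to prove the results along a further subsequence of any subsequence. By (i), we may suppose that the empirical laws of the regular units converge in this sense to a law $P_0$ with covariance $\Sigma$.

The sample average of a bounded function has variance $O(1/k)$. Truncation and uniform integrability then show that $\gamma/m\Rightarrow P_0$ in probability. For the statements about the posterior, we pass to a subsequence on which this holds almost surely, and treat the samples as fixed. Then $b$ is bounded, $\max_i|z_i|^2=o(k)$, and $\Delta\to0$ by (ii).

*Proof of Result (a).* Let $G\sim\mathcal D_\gamma$. Its mean measure is $\gamma/m$, and $G\varphi$ has variance $O(1/k)$ for bounded $\varphi$. The same truncation shows that $G\Rightarrow P_0$ in probability. In particular, $e^{-G\rho}$ converges boundedly in probability to a positive constant. The total variation distance between $\Pi_k$ and $\mathcal D_\gamma$ thus tends to zero.

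Under $\mathcal D_\gamma$, the argument is the usual one for the Bayesian bootstrap (compare Lo, 1988). Write
$$G=\Big(E_0G_0+\sum_{i=1}^kE_i\delta_{z_i}\Big)\Big/\sum_{i=0}^kE_i,$$
with $G_0\sim\mathcal D_\alpha$ and standard exponential variables $E_i$, all independent. Lindeberg's theorem gives
$$X_1:=\sqrt k\,(\mu(G)-\bar z)=k^{-1/2}\sum_{i=1}^k(E_i-1)(z_i-\bar z)+o_P(1)\ \xrightarrow{\mathcal D}\ \mathcal N(0,\Sigma).$$
Let $T$ be the sum of $r$ draws from $G$, and set $X_2=(T-r\mu(G))/\sqrt r$. Since $G\Rightarrow P_0$ in probability, Lindeberg's theorem shows that the conditional law of $X_2$ given $G$ converges in probability to $\mathcal N(0,\Sigma)$. Thus $X_1$ and $X_2$ are asymptotically independent. As $r+k=N$,
$$\frac{T-r\bar z}{\sqrt{rN/k}}=\sqrt{\frac rN}\,X_1+\sqrt{\frac kN}\,X_2\ \xrightarrow{\mathcal D}\ \mathcal N(0,\Sigma).$$
This limit transfers to $\Pi_k$. By Theorem 1(c) and (ii), adding the outliers changes $T$ by $o_P(r/\sqrt k)$. Since $r/\sqrt k\le\sqrt{rN/k}$, the limit also holds under $\Pi_n$.

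For the sampling law, note that $T^*-r\bar z=N(\bar u-\bar z)$. Hájek (1960) proved that a standardised sample total is asymptotically normal under the Lindeberg condition. That condition requires that units deviating from the mean by more than any fixed multiple of the total's standard deviation carry a vanishing share of the population variance. It follows from (i), because $kr/N\to\infty$. The Cramér–Wold device completes the proof.

*Proof of Result (b).* Under the law $P$ of (4), the law of $G$ is within total variation distance $o(1)$ of $\mathcal D_\gamma$. By (2), its density with respect to $\mathcal D_\gamma$ is at most $e^b$. Under $\mathcal D_\gamma$, the vector $\mu(G)$ has mean $\bar z+O(1/k)$ and total variance at most $s_k^2/(m+1)$.

Hence $X_1$ is bounded in $L^2(P)$ and converges in law to a centred normal vector. It follows that $E_PX_1\to0$. Now apply (8) and (ii).

*Proof of Result (c).* Let $v$ be a nonrandom unit vector, possibly varying along the sequence. By (a), the posterior probability of $\{v^\top T\le v^\top T^*\}$ equals
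$$\Phi\left(\frac{v^\top(T^*-r\bar z)}{\sqrt{v^\top\Sigma v\;rN/k}}\right)+o_P(1),$$
where $\Phi$ is the standard normal distribution function. It therefore converges in law to the uniform distribution on $(0,1)$. The same holds with strict inequality. This proves the claim for totals.

Let $R^*$ be the true ratio of the whole population, which is nonrandom. The predicted ratio is at most $R^*$ exactly when $T_y-R^*T_x\le T_y^*-R^*T_x^*$. Taking $v$ proportional to $(-R^*,1)$ proves the claim for ratios. ∎

### 5.6 Proof of Theorem 4

We first give two lemmas. For $f<1/2$, define
$$K(t)=\log(1-f+fe^t),\qquad v=f(1-f),\qquad\theta=\frac{1-f}f,\qquad \psi(y)=y+\frac{\theta y}{1+(\theta^2-1)y^2/6}.$$

**Lemma 1.** *For all real $y$, $K(\psi(y))\le y+\theta y^2/2$.*

*Proof.* Let $H(t)=K(t)-ft$, $\kappa=(\theta-1)/3$ and
$$\Psi(t)=\frac{vt^2}6-H-\frac{K(K-t)}3=\frac{vt^2}2-H(1-f\kappa t)-\frac{H^2}3 .$$
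We have $\Psi(0)=\Psi'(0)=0$. With $w=2K-t$, we also have $K''=K'(1-K')=ve^{-w}$. Therefore $3\Psi''=v\{1-(1+w)e^{-w}\}\ge0$, and
$$H(t)(1-f\kappa t)\le vt^2/2\quad\text{for all }t. \tag{9}$$

Take $t=\psi(y)$. If $y\ge2$, then $K(t)\le t\le y+\theta y\le y+\theta y^2/2$.

Suppose that $y<2$, and set $A=1+(\theta^2-1)y^2/6$ and $C=1+\kappa y^2/2$. Then $ft=yC/A$ and $A-C=\theta\kappa y^2/2$. The claim becomes
$$H(t)\le\frac{\theta y^2}{2}\,\frac{A+\kappa y}{A}.$$
Since $\theta>2\kappa$,
$$(A+\kappa y)(A-\kappa yC)-C^2=\frac{\kappa y^2}2\big\{\theta(A+C)-\kappa yA-2\kappa C\big\}\ge0 .$$
The quadratic $A+\kappa y$ has a negative discriminant, so it is positive. Consequently, $A-\kappa yC>0$. Inequality (9) now gives
$$H(t)\le\frac{\theta y^2}2\,\frac{C^2}{A(A-\kappa yC)}\le\frac{\theta y^2}2\,\frac{A+\kappa y}A .\qquad∎$$

The second lemma treats the sample as a conditioned Bernoulli sample, as in Bertail and Clémençon (2016). Let $S$ be the set of sampled regular units.

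**Lemma 2.** *If $|t_i|\le1$ for at least $N/2$ indices, then*
$$E\exp\sum_{i\in S}t_i\le\sqrt{2\pi e}\;\exp\sum_{i=1}^NK(t_i).$$

*Proof.* The expectation equals $\exp\{\sum_iK(t_i)\}\,\mathbb P(X=k)/\mathbb P(X_0=k)$. Here $X_0\sim\mathrm{Bin}(N,f)$, and $X$ is a sum of independent Bernoulli variables with means $K'(t_i)$.

Since $K''(t)\ge ve^{-|t|}$, the variance $V$ of $X$ is at least $Nv/(2e)$. Fourier inversion gives
$$\mathbb P(X=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos x)}dx\le\sqrt{\frac{\pi}{8V}},$$
where we used $1-\cos x\ge2x^2/\pi^2$. The standard Stirling bound $\mathbb P(X_0=k)\ge(8Nv)^{-1/2}$ completes the proof. ∎

We may rescale so that $s=1$ and $\rho(z)=\tau|z|^2$. Define
$$\tilde\mu=\sum_{i=1}^k\frac{z_i}{k+\rho(z_i)},\qquad D=\sum_{i=1}^k\min\{\rho(z_i)/k,1\}.$$
By Hoeffding (1963, Theorem 4), the expectation of a convex function of a sample sum is no larger without replacement than with replacement. His proof also applies to vectors. Since $ED\le\tau$, we get $Ee^D\le e^{(e-1)\tau}$. Hence, for $L\ge1$,
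$$\mathbb P(D>2\tau+L)\le e^{-L}. \tag{10}$$

Suppose that $D\le2\tau+L$ and $q:=\tau+L+\ell\le k/12$. Apply Proposition 1, counting also as outliers the $z_i$ with $\rho(z_i)>k$. For this division there are $k'\ge k-D\ge k/2$ nonoutliers, and $b'\le(\tau+kD)/k'\le1+2D$. Thus $k'-b'\ge k-6q$, while $n+1\le k+q$. It follows that
$$|(k+t)p(t)-1|\le12q/k\le1,\qquad t\ge0 .$$

We also have $|z|/(k+\rho(z))\le1/(2\sqrt{k\tau})$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i\frac{|z_i|}{k+\rho(z_i)}\Big)^2\le\sum_i\frac{|z_i|^2}{k+\rho(z_i)}\le\min\Big\{\frac D\tau,\frac1f\Big\}.$$
Separating the contributions of the $z_i$, of $\alpha$ and of the $o_j$ to $\hat\mu_n$, we obtain
$$|\hat\mu_n-\tilde\mu|\le\frac{12q}k\min\Big\{2+\frac L\tau,\frac1f\Big\}^{1/2}+\frac2k+\frac{\ell}{\sqrt{k\tau}}. \tag{11}$$
This holds for all positions of the outliers at once.

*Proof of Result (a).* Take $L=\tau$. Then $q\le3\tau\le k/12$, and the right side of (11) is at most $12\sqrt{\tau/k}$. The bias of $\tilde\mu$ satisfies
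$$|E\tilde\mu-\bar u|\le\frac1N\sum_i\frac{|u_i|\rho(u_i)}{k+\rho(u_i)}\le\frac12\sqrt{\tau/k}.$$

For independent centred vectors $X_i$ with $|X_i|\le B$ and $\sum_iE|X_i|^2\le V$, Pinelis (1994) gives
$$E\cosh\Big(\lambda\Big|\sum_iX_i\Big|\Big)\le\exp\{V(e^{\lambda B}-1-\lambda B)/B^2\},\qquad\lambda>0.$$
This yields Bernstein's bound $2\exp\{-x^2/(2V+2Bx/3)\}$ for $\mathbb P(|\sum_iX_i|>x)$. By convexity, both bounds remain valid without replacement.

For the centred summands of $\tilde\mu$, we may take $B=1/\sqrt{k\tau}$ and $V=1/k$. Thus $|\tilde\mu-E\tilde\mu|\le2\sqrt{\tau/k}$ with probability at least $1-2e^{-\tau}$. Adding the three bounds and using (10) proves (a).

*Proof of Result (b).* Here $q\le4L/3\le k/12$. The minimum in (11) is at most $13/2$, because $L/\tau\le9/2$ when $f\le1/4$. Therefore $|\hat\mu_k-\tilde\mu|\le43L/k$, except on the event in (10).

Let $\xi=\sqrt{2L/(\theta N)}$ and $t_i=\psi(\xi u_i)$. Our choice of $\tau$ gives $(\theta^2-1)\xi^2/6=\tau/k$, and hence
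$$f\bar z+(1-f)\tilde\mu=\frac1{\xi N}\sum_{i\in S}t_i .$$
Since $|t_i|\le\xi|u_i|/f$, we have $\sum_it_i^2\le2L/v\le N/4$. Lemma 2 thus applies. Together with Lemma 1, it gives
$$E\exp\Big\{\sum_{i\in S}t_i-\xi N\bar u\Big\}\le\sqrt{2\pi e}\,\exp\{\theta\xi^2N/2\}=\sqrt{2\pi e}\,e^{L}.$$
As $\psi$ is odd, the same holds with the sign of the exponent on the left reversed. By Markov's inequality,
$$|f\bar z+(1-f)\tilde\mu-\bar u|\le\frac{2L}{\xi N}=\sqrt{\frac{2(1-f)L}k}$$
with probability at least $1-2\sqrt{2\pi e}\,e^{-L}$. The result follows because $2\sqrt{2\pi e}+1<10$.

*Proof of Result (c).* Fix $\vartheta<\vartheta'<1$. Consider two populations with values $\pm1$ and means $\delta$ and $-\delta$, where $\delta\sim\vartheta'\sqrt{2(1-f)L/k}$. Such populations exist because $\delta\to0$ and $N\delta\to\infty$. Assign their labels uniformly at random.

The number $X$ of sampled values equal to $1$ is then sufficient. Its two laws are mirror images about $k/2$, with a monotone likelihood ratio. Any test between them therefore has average error probability at least $\mathbb P_\delta(X<k/2)$. An estimator that gets the sign wrong has error at least $\delta$.

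A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Here its variance is $V\sim k(1-f)/4$, and $k/2$ lies $x\sim\vartheta'\sqrt{2L}$ standard deviations below its mean.

Kolmogorov's exponential bounds (Stout, 1974, Section 5.2) state that, for uniformly bounded independent summands, this tail probability is $\exp\{-(1+o(1))x^2/2\}$ whenever $x\to\infty$ and $x/\sqrt V\to0$. Both conditions hold. The probability is thus $\exp\{-(\vartheta'^2+o(1))L\}$, which eventually exceeds $10e^{-L}$. Some labelling of one of the two populations has at least this error probability. ∎
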